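# SHARP ASYMPTOTICS OF THE PATTERN REDUNDANCY OF PIECEWISE STATIONARY MEMORYLESS SOURCES WITH MANY SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamir and Costello determined the redundancy of piecewise stationary sources with a growing number $q$ of segments over a fixed alphabet. The answer is the same for the worst sequence, the worst source, and almost all sources. We find how far this extends for memoryless segments when the alphabet is large and unknown, so that the pattern of the length-$n$ string is coded. Assuming only that $q\to\infty$ and $n/q\to\infty$, we determine the minimax mean and pointwise redundancies within a factor $1+o(1)$ for every alphabet size $r$. The mean redundancy is given by the capacity function of the discrete-time Poisson channel. For unrestricted alphabets the pointwise redundancy is asymptotic to $-\ln(1-x)-x$ nats per letter, where $x=n^{-1/(q+2)}$. The three notions of redundancy agree when $r=o(n^{q/(q+2)}/q)$. If also $q=o(\ln n)$, this condition is necessary, and we compute all three beyond it. The pointwise redundancy then rises to $e$ times the mean redundancy, while that of almost all sources under the uniform prior becomes negligible against both once $r\ge(e/2\pi)\,n^{q/(q+2)}/q$.

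**Index Terms:** Piecewise stationary source, unknown alphabet, pattern, minimax redundancy, redundancy for most sources, Poisson channel.

## 1. Introduction.

A piecewise stationary source (PSS) emits $n$ letters in $q$ independent segments. The encoder knows neither the statistics of the segments nor the times of the transitions between them. Throughout this paper the segments are memoryless. Merhav [11] found the redundancy for fixed $q$, and sequential codes were developed by Willems [20] and by Shamir and Merhav [16]. Shamir and Costello [15] allowed any $q=o(n)$. For a fixed alphabet of $r$ letters and mean segment length $m=n/q$, they obtained a total redundancy of

$$
(1+o(1))\Big(\frac{r-1}{2}\,q+q-1\Big)\ln m . \tag{1.1}
$$

This is a lower bound on the mean redundancy, both in the minimax sense and for almost all sources. It is also achievable for every individual sequence.

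The alphabet size is still fixed in (1.1). In a concatenation of documents read word by word, however, the alphabet is large and is not known in advance. The usual approach [1], [13] is then to send a dictionary of the letters that occur and to code the *pattern* of the string, in which each letter is replaced by its rank of first appearance. For example, the pattern of *banana* is $123232$. This changes the redundancy by at most $\ln r!$, so (1.1) also holds for patterns. We ask how far (1.1), and the agreement of the three notions of redundancy in it, can be carried as $r$ grows.

Most work on patterns concerns one segment. Orlitsky, Santhanam and Zhang [13] placed the pointwise redundancy between the orders $n^{1/3}$ and $n^{1/2}$. Acharya et al. [2] showed that the mean and pointwise redundancies are $n^{1/3}$ up to logarithmic factors. Shamir [14] proved a lower bound of about $\frac12\ln(n/r^3)$ per parameter. For large alphabets his bound for most sources is smaller than his minimax bound, and he suggested that the two quantities might really differ.

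The closest work on several segments is that of Dhulipala and Orlitsky [4] on hidden Markov sources with few states. Given its state sequence, such a source is a rearranged PSS. Their upper bound counts multidimensional partitions, a method that gives the exponent $q/(q+1)$ for fixed $q$, and their bounds do not meet. None of these works determines a leading constant for unrestricted alphabets.

We show that the problem has a complete first-order solution when the number of segments grows. Let $C(\mu)$ be the capacity of the discrete-time Poisson channel with mean input at most $\mu$, and let $\hat C(\mu)$ be its elementary pointwise counterpart, defined in (3.3). Put $s=(\ln n)/(q+2)$. If $q\to\infty$ and $m\to\infty$, then for every $r=r(n)\in\{2,3,\dots,\infty\}$ the minimax mean and pointwise pattern redundancies satisfy

$$
R^+\sim n\sup_{\mu\ge m/(r+1)}\frac{C(\mu)-s}{\mu},\qquad
\hat R^+\sim n\sup_{\mu\ge m/(r+1)}\frac{\hat C(\mu)-s}{\mu}. \tag{1.2}
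$$

For fixed $r$ both expressions reduce to (1.1), and in that case we rely on [15]. For unrestricted alphabets the second becomes

$$
\hat R^+\sim n\left[-\ln\big(1-n^{-1/(q+2)}\big)-n^{-1/(q+2)}\right]. \tag{1.3}
$$

The critical alphabet size is described by

$$
\Delta=n^{q/(q+2)},\qquad \rho=q(r+1)/\Delta .
$$

If $\rho\to0$, then (1.1) remains true in all three senses, with $\ln m$ replaced by $\ln(1/\rho)$. Now suppose that $q\to\infty$, $q=o(\ln n)$, and $\rho\to\rho_0\in(0,\infty]$. Then the three redundancies, divided by $\Delta$, have three different limits:

| Criterion | Limit | Value of $\varrho$ |
|---|---|---|
| Worst sequence | $\frac12\varrho\ln(e/\varrho)$ | $\min(\rho_0,1)$ |
| Worst source | $\frac12\varrho\ln(1/\varrho)$ | $\min(\rho_0,1/e)$ |
| Almost all sources ($r$ finite, uniform prior) | $\frac12\varrho\ln\frac{e}{2\pi\varrho}$ | $\min(\rho_0,\frac e{2\pi})$ |

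The first two limits saturate at $1/2$ and $1/(2e)$. The third peaks at $1/(4\pi)$ and then falls to zero. For these $q$, the conclusion of [15] that almost every source is as hard as the worst one therefore holds exactly when $\rho\to0$.

The lower bounds subtract the cost of the letter names from the redundancy of a known alphabet, as in [1]. The main work is to show that this subtraction is tight. After Poisson sampling, which was used for patterns in [2], each letter is a codeword of length $q$ sent over a Poisson channel, and the outputs arrive unordered. This resembles the noisy shuffling channel of Shomorony and Heckel [17], whose capacity also has the form "capacity minus indexing cost". Liu and Raviv [10] recently treated that channel by approximating its output distributions with a small family. In our problem the number of codewords is not prescribed, most may have very low intensity, and a pointwise bound is required.

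We use two constructions. Frequent letters are coded from a small random sample of their parameters, in the spirit of soft covering [7]. Rare letters are coded by dominating Poisson laws with mixtures of binomial laws on a sparse lattice. We do not treat bounded $q$, and we make no claim about computational complexity.

Section 2 fixes the notation, and Section 3 relates the problem to the Poisson channel. Section 4 proves the lower bounds. Section 5 constructs codes that attain them.

## 2. Notation and Definitions.

Logarithms are natural, and redundancies are totals rather than rates. We ignore integer length constraints and identify a code with a probability mass function (PMF), allowing total mass less than one. We write $[x]_+=\max(x,0)$, and $|\mathbf y|$ for the sum of the coordinates of $\mathbf y$. The letter $K$ denotes an absolute constant that may change from line to line.

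A source $\psi=(\boldsymbol\theta,\mathbf t)$ consists of a transition path $0=t_0<t_1<\dots<t_q=n$ and PMFs $\theta_1,\dots,\theta_q$ on $\{1,\dots,r\}$. The letters are independent, and the $\ell_i=t_i-t_{i-1}$ letters of segment $i$ have law $\theta_i$. There are at most $(em)^q$ paths. The case $r=\infty$ means the union of these classes over all finite $r$. By continuity, allowing countable supports would change nothing.

Let $\Omega$ be the pattern of the string. The mean redundancy of a pattern code $Q$ is $R(Q,\psi)=E_\psi\ln[P_\psi(\Omega)/Q(\Omega)]$, and

$$
R^+=\min_Q\sup_\psi R(Q,\psi),\qquad
\hat R^+=\min_Q\sup_\psi\max_\omega\ln\frac{P_\psi(\omega)}{Q(\omega)} .
$$

For finite $r$, the *uniform prior* $w_0$ draws the path uniformly and, independently, each $\theta_i$ uniformly from the simplex.

**Throughout, $q\to\infty$ and $m=n/q\to\infty$.** We use the quantities

$$
s=\frac{\ln n}{q+2},\qquad \tau=e^{-2s},\qquad \Delta=e^{qs}=n\tau,\qquad \mu_r=\frac m{r+1}=\frac1{\rho\tau}.
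$$

The two suprema in (1.2), taken over positive $\mu\ge\mu_r$, are denoted by $\Phi$ and $\hat\Phi$. Our assumption gives

$$
\Delta/q=m\tau=m^{1-o(1)}. \tag{2.1}
$$

Given the path, each letter $a$ has a count vector in $\mathbb Z_+^q$, which lists its numbers of occurrences in the segments. The *profile* $\phi$ is the multiset of nonzero count vectors. We write $|\phi|$ for the total count, and $\phi!$ for the product of the factorials of the multiplicities. Patterns with the same profile differ by permutations within segments, so they are equally likely.

## 3. Redundancy, Capacity and the Poisson Channel.

By the redundancy-capacity theorem (see [12]), $R^+$ is the supremum of $I(\psi;\Omega)$ over priors. By [18], $\hat R^+$ is the logarithm of the Shtarkov sum $\sum_\omega\sup_\psi P_\psi(\omega)$. Clearly $R^+\le\hat R^+$.

Let $W_\lambda$ be the Poisson PMF with mean $\lambda$, and let $W_{\boldsymbol\lambda}$ be the product of such PMFs for a vector $\boldsymbol\lambda$. The capacity $C(\mu)$ is the supremum of $I(\lambda;Y)$ over random inputs $\lambda\ge0$ with $E\lambda\le\mu$, where $Y\sim W_\lambda$. It is concave and increasing. By [8] and [9], respectively,

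$$
C(\mu)=\tfrac12\ln\mu+o(1)\quad(\mu\to\infty),\qquad C(\mu)\sim\mu\ln(1/\mu)\quad(\mu\to0). \tag{3.1}
$$

Let $S(y)=\max_\lambda W_\lambda(y)=y^ye^{-y}/y!$. For $v>1$ put

$$
b(v)=-\ln(1-1/v)-1/v,\qquad U_v(y)=v^{-1}S(y)e^{-b(v)y}. \tag{3.2}
$$

The tree function identity $\sum_y y^y(xe^{-x})^y/y!=1/(1-x)$, with $x=1-1/v$, shows that $U_v$ is a PMF. These laws and this identity are familiar from large-alphabet coding [19], [21]. Differentiation shows that $U_v$ has mean $v(v-1)$ and variance $v^2(v-1)(2v-1)$. The function $b$ decreases from $\infty$ to $0$, and $b(v)\le1/[2v(v-1)]$. Define

$$
\hat C(\mu)=\min_{v>1}\,[\ln v+b(v)\mu]. \tag{3.3}
$$

The minimum is attained where $v(v-1)=\mu$. Thus $\hat C$ is concave, $\hat C(\mu)=\frac12\ln(e\mu)+o(1)$ as $\mu\to\infty$, and $\hat C(\mu)\sim\mu\ln(1/\mu)$ as $\mu\to0$. Since $D(W_\lambda\|U_v)\le\ln v+b(v)\lambda$, we have $C\le\hat C$. Taking $v=e^s$ gives

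$$
\sup_{\mu>0}\frac{\hat C(\mu)-s}{\mu}=b(e^s), \tag{3.4}
$$

which explains (1.3).

We also need two variance bounds. By Chernoff's bound, $d_\lambda(Y)=\ln[S(Y)/W_\lambda(Y)]\ge0$ exceeds $x$ with probability at most $2e^{-x}$. Also $\ln S(y)=-\frac12\ln(y+1)+O(1)$, and the Poisson Poincaré inequality gives $\operatorname{Var}\ln(Y+1)\le\lambda E(Y+1)^{-2}\le1$. Hence, for all $\lambda$,

$$
\operatorname{Var}d_\lambda(Y)\le K,\qquad \operatorname{Var}\ln W_\lambda(Y)\le K. \tag{3.5}
$$

It suffices to prove each asymptotic statement along subsequences on which $r$ is either a finite constant or tends to infinity (possibly $r=\infty$), and on which $s\to s_0$ and $\rho\to\rho_0$ in $[0,\infty]$. We assume this from now on.

**LEMMA 3.1.** *There are three ranges.*

*(I) If $\rho_0=0$, then $n\Phi\sim n\hat\Phi\sim\frac12q(r+1)\ln(1/\rho)$. If also $r\to\infty$, then $\ln m=o(r^{1/3}\ln(1/\rho))$.*

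*(II) If $0<\rho_0<\infty$, or if $\rho_0=\infty$ and $s_0>0$, then both suprema are attained at points $\mu\asymp1/\tau$, and $n\Phi\asymp n\hat\Phi\asymp\Delta$. When $\rho_0=\infty$, the constraint $\mu\ge\mu_r$ is eventually inactive.*

*(III) If $\rho_0=\infty$ and $s_0=0$, then $\Phi\sim\hat\Phi\sim\ln[1/\max(\mu_r,s)]\to\infty$.*

*In every range there are $G\ge s$ and $\beta>0$ such that*

$$
C(\mu)\le G+\beta\mu\ \text{ for all }\mu,\qquad q(r+1)(G-s)+\beta n\le n\Phi . \tag{3.6}
$$

*When the constraint is inactive, $G=s$ and the term containing $G-s$ is read as zero. The same holds for $\hat C$ and $\hat\Phi$.*

*Proof.* Both $C(\mu)-s$ and $\hat C(\mu)-s$ equal $\frac12\ln(\tau+\mu\tau)+O(1)$, uniformly in $\mu$. This gives the first claim in (I). If $r\le\sqrt m$, then $\ln(1/\rho)\ge\frac13\ln m$ eventually, by (2.1). If $r>\sqrt m$, then $r^{-1/3}\ln m\to0$. This gives the second claim.

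In (II), taking $\mu$ to be a large constant times $1/\tau$ gives a value of order $\tau$, while $\mu\tau\to\infty$ gives $o(\tau)$. Small values of $\mu\tau$ are excluded by the constraint if $\rho_0<\infty$. If $s_0>0$ they give negative values, by the estimate above and $\hat C(0+)=0$. This proves (II).

In (III), $\mu_r\to0$. The choice $\mu=\max(\mu_r,s)$ gives the lower estimate. The upper estimate follows from (3.4) and, when $\mu_r>0$, from $\hat\Phi\le\hat C(\mu_r)/\mu_r$.

Finally, let $\mu^*$ maximize $(C(\mu)-s)/\mu$ without the constraint. If $\mu^*\ge\mu_r$, take $G=s$ and $\beta=\Phi$. Otherwise take a supporting line of $C$ at $\mu_r$. Its intercept $G$ is at least the intercept $s$ of the supporting line at $\mu^*<\mu_r$, and $\beta+(G-s)/\mu_r=(C(\mu_r)-s)/\mu_r\le\Phi$. The argument for $\hat C$ is identical. ∎

In range II, and in range I with $r\to\infty$, the lemma and (2.1) give

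$$
q\ln m=o(n\Phi). \tag{3.7}
$$

Give letter $a$ the *intensity vector* $\boldsymbol\lambda_a=(\ell_i\theta_i(a))_{i\le q}$, so that $\sum_a|\boldsymbol\lambda_a|=n$. For any finite collection of intensity vectors, let $\tilde P$ be the law of the profile of independent vectors $\mathbf Y_a\sim W_{\boldsymbol\lambda_a}$. We write $\tilde P_\psi$ when the collection comes from $\psi$.

**LEMMA 3.2.** *(a) If a code $\tilde Q$ satisfies $\tilde P_\psi(\phi)\le e^R\tilde Q(\phi)$ for all $\psi$ and all $\phi$ with $|\phi|=n$, then $\hat R^+\le R+O(q\ln m)$.*

*(b) For every prior and all codes $\tilde Q_{\mathbf t}$,*

$$
I(\psi;\Omega)\le E\,D(\tilde P_\psi\|\tilde Q_{\mathbf t})+q\ln(em)+q\sqrt m\,\ln\min(r,n).
$$

*In range II the last two terms are $o(\Delta)$.*

*Proof.* (a) The true law of the profile is $\tilde P_\psi$ conditioned on the segment totals being $\ell_1,\dots,\ell_q$. That event has probability $\prod_iS(\ell_i)\ge(e\sqrt m)^{-q}$. Code the path uniformly, the profile by $\tilde Q$, and the pattern uniformly given the profile.

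(b) Revealing the path costs at most $q\ln(em)$. Extend each segment to an infinite i.i.d. sequence, and sample its first $N_i$ letters, where the $N_i\sim W_{\ell_i}$ are independent. The profile of this sample has law $\tilde P_\psi$. Given that profile, the $N_i$ and the pattern of the sample carry no further information about $\boldsymbol\theta$.

To recover $\Omega$, we go through the unsampled positions of the original string. For each, we say which already revealed letter of that string it repeats, or that it is new. There are at most $\min(r,n)$ choices. The expected number of such positions is at most $\sum_i\sqrt{\ell_i}\le q\sqrt m$, which proves the inequality.

In range II, either $r=O(m)$ or $q=O(\ln n)$. Hence $\ln\min(r,n)=O(\ln m)$, and (2.1) gives the last claim. ∎

## 4. The Lower Bound.

### 4.1. A Single Segment over a Known Alphabet.

Let $R_M(\ell)$ and $\hat R_M(\ell)$ be the minimax mean and pointwise redundancies of i.i.d. strings of length $\ell$ over a known alphabet of $M$ letters. Both are nondecreasing in $\ell$. Also $R_M(\ell)/\ell$ is nonincreasing, since $H(X^\ell)/\ell$ is nonincreasing under every prior.

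Sharper pointwise estimates than the following appear in [19], and a related passage from multinomial to Poisson channels appears in [6]. We include the short proof of the uniform form that we need.

**LEMMA 4.1.** *If $M\to\infty$ and $\mu=\ell/M$ is bounded away from zero, then*

$$
R_M(\ell)\ge MC(\mu)-O(M^{2/3}\ln\ell),\qquad \hat R_M(\ell)\ge M\hat C(\mu)-O(M^{2/3}\ln\ell). \tag{4.1}
$$

*If $M/\ell\to\infty$, then $R_M(\ell)\ge(1-o(1))\,\ell\ln(M/\ell)$.*

*Proof.* Take an input with $E\lambda\le\mu$ and $I(\lambda;Y)\ge C(\mu)-1/M$. Let $p=\Pr(\lambda>M^{1/3}\mu)\le M^{-1/3}$. A nonnegative integer variable with mean $x$ has entropy at most $\ln[e(1+x)]$. Therefore

$$
I(\lambda;Y)\le h_2(p)+I(\lambda;Y\mid\lambda\le M^{1/3}\mu)+p\ln[e(1+\mu/p)],
$$

where $h_2$ is the binary entropy. So the conditioned input still has information $C(\mu)-O(M^{-1/3}\ln\ell)$.

Send $M$ independent copies of the conditioned input, and let $N$ be the sum of the outputs. Then $EN\le\ell$ and $\operatorname{Var}N\le M(M^{1/3}\mu^2+\mu)=O(M^{-2/3}\ell^2)$. Given $N$ and the inputs, the outputs are multinomial. Hence

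$$
MC(\mu)-O(M^{2/3}\ln\ell)\le H(N)+E\,R_M(N)\le O(\ln\ell)+R_M(\ell)\,E\max(1,N/\ell).
$$

The last expectation is $1+O(M^{-1/3})$, which proves the first bound.

For the second, choose $v(v-1)=(1-M^{-1/3})\mu$, and let $N$ be a sum of $M$ independent variables with law $U_v$. By Chebyshev's inequality, some integer $j\in[(1-2M^{-1/3})\ell,\ell]$ has $\Pr(N=j)\ge1/(2\ell)$. The Shtarkov sum at length $j$ is

$$
\frac1{S(j)}\sum_{y_1+\dots+y_M=j}\ \prod_aS(y_a)\ \ge\ v^Me^{b(v)j}\Pr(N=j).
$$

Now use (3.3), $b(v)\mu\le1$, and monotonicity in the length.

For the last claim, fix an integer $J$ and let the source be uniform on a random subset of size $J\ell$. A string with $d$ distinct letters leaves $\binom{M-d}{J\ell-d}$ equally likely subsets. The mutual information is thus at least $E[d]\ln[M/(J\ell)]$, and $E[d]\ge(1-1/J)\ell$. Since $J$ is arbitrary, the claim follows. ∎

### 4.2. The Minimax Lower Bound.

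Every pattern code $Q$ gives a code $\bar Q(x^n)=Q(\omega)/M!$ for strings over $M$ letters, where $\omega$ is the pattern of $x^n$. Since $P_\psi(x^n)\le P_\psi(\omega)$,

$$
\ln\frac{P_\psi(\omega)}{Q(\omega)}\ge\ln\frac{P_\psi(x^n)}{\bar Q(x^n)}-\ln M!. \tag{4.2}
$$

**THEOREM 4.1.** *Let $q\to\infty$ and $n/q\to\infty$, and let $2\le r\le\infty$ depend arbitrarily on $n$. Then $R^+\ge(1-o(1))\,n\Phi$ and $\hat R^+\ge(1-o(1))\,n\hat\Phi$.*

*Proof.* For constant finite $r$, use (1.1), (4.2), and Lemma 3.1(I), noting that $\ln(1/\rho)\sim\ln m$.

Let $r\to\infty$. Fix a path whose segments all have length at least $\ell=\lfloor m\rfloor$. Capacities and logarithms of Shtarkov sums add over independent segments. So (4.2) gives, for every $M\le r$,

$$
R^+\ge qR_M(\ell)-M\ln M,\qquad \hat R^+\ge q\hat R_M(\ell)-M\ln M .
$$

In range I take $M=r$. In range II take $M=\lfloor m/\mu_0\rfloor-1$, where $\mu_0$ attains the relevant supremum. In both cases $M=O(\Delta/q)$, so $\ln M\le qs$ eventually. By (4.1),

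$$
R^+\ge qM\big[C(\ell/M)-s-O(M^{-1/3}\ln m)\big],
$$

and the same holds for $\hat R^+$ with $\hat C$. Lemma 3.1 and (2.1) show that the right sides are asymptotic to $n\Phi$ and $n\hat\Phi$.

In range III take $M=\lfloor\min(r,n/\ln n)\rfloor$. Then $M\ln M\le n$ and $M/\ell\sim1/\max(\mu_r,s)\to\infty$. The last part of Lemma 4.1 finishes the proof. ∎

### 4.3. The Bound for Most Piecewise Stationary Sources.

Let $r$ be finite and tend to infinity. Under $w_0$, put $u_i=\ell_i/m$, $\kappa_{ai}=r\theta_i(a)$, and $\mu=m/r$. Then $\lambda_{ai}=\mu u_i\kappa_{ai}$.

**LEMMA 4.2.** *For each $a$, the averages over $i$ of $\ln u_i$ and of $\ln\kappa_{ai}$ converge in $L^1$ to the same constant, and the average of $\kappa_{ai}$ converges in $L^1$ to $1$. Moreover, $Eu_i^{-1/2},E\kappa_{ai}^{-1/2}\le2$ and $Eu_i^2,E\kappa_{ai}^2\le K$.*

*Proof.* We have

$$
\Pr(\ell_1>j,\ \ell_2>j')=\binom{n-1-j-j'}{q-1}\Big/\binom{n-1}{q-1},\qquad \Pr(\kappa_{ai}>x)=[1-x/r]_+^{\,r-1}.
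$$

Thus $(u_1,u_2)$ converges in law to a pair of independent standard exponentials, and $\kappa_{ai}$ to a standard exponential. Each variable has a uniformly exponential upper tail and is at most $x$ with probability at most $x$. This gives the moment bounds, and it bounds all moments of the logarithms. The $u_i$ are exchangeable and the $\kappa_{ai}$ are independent over $i$, so the variances of the averages tend to zero. ∎

Define

$$
T=\frac{\Delta\rho}{2}\Big[\ln\frac e{2\pi\rho}\Big]_+ .
$$

In range I we have $T\sim n\Phi$.

**THEOREM 4.2.** *Let $q$, $n/q$, and the finite alphabet size $r$ tend to infinity. Suppose that $\rho\to0$ or $q=o(\ln n)$. Then, for every $\varepsilon>0$ and every sequence of pattern codes $Q$,*

$$
w_0\{\psi:\ R(Q,\psi)\ge T-\varepsilon n\Phi\}\to1 .
$$

*Proof.* We may assume that $\rho$ is bounded, since otherwise $T=0$ eventually. Either hypothesis then gives $\mu\to\infty$.

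Let $P_{\mathbf t}$ be the mixture of the string laws under $w_0$, given the path. We compare $\bar Q$, with $M=r$, to this mixture, as in [5]. The $w_0$-mean of $E_\psi[\bar Q(X^n)/P_{\mathbf t}(X^n)]$ is at most one. By the inequalities of Markov and Jensen and by (4.2), outside a set of measure $1/m$,

$$
R(Q,\psi)\ge D(P_\psi\|P_{\mathbf t})-\ln m-r\ln r, \tag{4.3}
$$

where the divergence is between laws of strings.

In segment $i$, the mixture is uniform on the $\binom{\ell_i+r-1}{r-1}$ types. The divergence in that segment is therefore the logarithm of this number minus the entropy of the type. The logarithm is at least $(r-1)\ln(e\mu u_i)-\ln r$. The entropy is at most $\sum_{a<r}\frac12\ln[2\pi e(\lambda_{ai}+1)]$, by the maximum entropy bound for integer variables of given variance. Consequently,

$$
D(P_\psi\|P_{\mathbf t})\ge\frac{q(r-1)}2\ln\frac{e\mu}{2\pi}-q\ln r+\frac12\sum_{a<r}\sum_i\Big[\ln\frac{u_i}{\kappa_{ai}}-\ln\Big(1+\frac1{\lambda_{ai}}\Big)\Big].
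$$

By Lemma 4.2 and $\ln(1+x)\le\sqrt x$, the double sum is $o(qr)$ in $L^1$. Also $\ln\mu=2s+\ln(1/\rho)+o(1)$, and $\ln r\le qs$ eventually. So (4.3) is at least $T-o(qr)-O(q\ln m)$ with probability tending to one. Both errors are $o(n\Phi)$, by Lemma 3.1 and (3.7). ∎

## 5. Tightness and Achievability.

### 5.1. Coding from a Sample of the Letters.

When the number of letters is limited, we describe approximate intensity vectors for a fraction $1/q$ of them. A count vector that many letters could have produced is predicted well by this sample. Other count vectors are charged to a reference law. The following inequality covers both situations.

**LEMMA 5.1.** *Let $c>0$, let $x_1,\dots,x_N\ge0$ have sum $\nu>0$, and let $\xi_a$ be independent Poisson variables with mean $1/q$. Put $X=q\sum_a\xi_ax_a$. Then*

$$
\ln(c+\nu)-E\ln(c+X)\le\ln2+\sum_a\frac{x_a}\nu\ln\Big(1+\frac{qx_a}c\Big).
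$$

*Proof.* By Frullani's integral, the left side equals $\int_0^\infty e^{-ct}(Ee^{-tX}-e^{-t\nu})\,dt/t$. Using $1-e^{-z}\ge z/(1+z)$ and then Jensen's inequality,

$$
Ee^{-tX}=\exp\Big(-\frac1q\sum_a(1-e^{-tqx_a})\Big)\le\sum_a\frac{x_a}\nu\exp\Big(-\frac{t\nu}{1+tqx_a}\Big).
$$

For each $a$ with $x_a>0$, split the integral at $t=1/(qx_a)$. The first part is at most $\int_0^\infty(e^{-t\nu/2}-e^{-t\nu})\,dt/t=\ln2$. The second is at most $\int_{c/(qx_a)}^\infty e^{-t}\,dt/t\le\ln(1+qx_a/c)$. ∎

Given a positive PMF $U$ on $\mathbb Z_+^q$, write $\iota_{\boldsymbol\lambda}(\mathbf y)=\ln[W_{\boldsymbol\lambda}(\mathbf y)/U(\mathbf y)]$.

**LEMMA 5.2.** *Let $q\ge2$. For every $N$ and $U$ there is a code $\tilde Q$ such that, for all $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_N$ with $\sum_a|\boldsymbol\lambda_a|\le n$,*

$$
D(\tilde P\|\tilde Q)\le\sum_aE\big[\iota_{\boldsymbol\lambda_a}(\mathbf Y_a)-qs\big]_++\mathcal E_N,\qquad \mathcal E_N=KN\ln(q+\Delta/N). \tag{5.1}
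$$

*If $\iota_{\boldsymbol\lambda}(\mathbf y)\le qG+\beta|\mathbf y|$ for all $\boldsymbol\lambda$ and $\mathbf y$, where $G\ge s$ and $\beta\ge0$, then also*

$$
\ln\frac{\tilde P(\phi)}{\tilde Q(\phi)}\le Nq(G-s)+\beta|\phi|+\mathcal E_N\quad\text{whenever }\tilde P(\phi)>0. \tag{5.2}
$$

*Proof.* Since $N$ is given, we may keep the zero vectors in $\phi$, so that it has exactly $N$ members. Put $\nu=\sum_aW_{\boldsymbol\lambda_a}$. The probability of $\phi$ is a sum over matchings of its members with the letters, divided by $\phi!$. Summing over all assignments instead gives

$$
\tilde P(\phi)\le\frac1{\phi!}\prod_{\mathbf y\in\phi}\nu(\mathbf y). \tag{5.3}
$$

*The code.* For $j\in\mathbb Z_+$, let $V_j(y)=\max\{W_\lambda(y):j\le q\sqrt\lambda\le j+1\}$. Since

$$
\sum_y[\partial_\lambda W_\lambda(y)]_+=\frac{E|Y-\lambda|}{2\lambda}\le\frac1{2\sqrt\lambda},
$$

the mass of $V_j$ is at most $1+1/q$. The products $V_{\mathbf j}$, for $\mathbf j\in\mathbb Z_+^q$, thus have mass at most $e$.

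Put $B=q+\Delta/N$ and $g(\mathbf j)=B^{-q-1}\exp[-N\sum_ij_i^2/(q^2m)]$. We have

$$
\sum_{j\ge0}e^{-Nj^2/(q^2m)}\le1+q\sqrt{m/N}=1+e^s\sqrt{q\Delta/N}\le e^sB .
$$

Hence $\sum_{\mathbf j}g(\mathbf j)\le\Delta/B\le N$, and $g\le\frac12$. Give each finite multiset $\sigma$ of indices $\mathbf j$ the probability

$$
p(\sigma)=\prod_{\mathbf j}(1-g(\mathbf j))\prod_{\mathbf j\in\sigma}g(\mathbf j).
$$

Let $Q_\sigma$ be the law of a Poisson point process on $\mathbb Z_+^q$ with intensity $\nu_\sigma=NU+q\sum_{\mathbf j\in\sigma}V_{\mathbf j}$. If $\|\nu_\sigma\|$ denotes the total mass, then

$$
Q_\sigma(\phi)=\frac{e^{-\|\nu_\sigma\|}}{\phi!}\prod_{\mathbf y\in\phi}\nu_\sigma(\mathbf y).
$$

The code is $\tilde Q=\sum_\sigma p(\sigma)Q_\sigma$.

*The analysis.* Choose $\sigma$ at random by including $\xi_a$ copies of the index $(\lfloor q\sqrt{\lambda_{ai}}\rfloor)_{i\le q}$ for each $a$, with $\xi_a$ as in Lemma 5.1. Then

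$$
E\ln\frac1{p(\sigma)}\le2N+\frac Nq(q+1)\ln B+\frac{Nn}{qm}\le KN\ln B,\qquad E\|\nu_\sigma\|\le(1+e)N,
$$

and $\nu_\sigma\ge NU+q\sum_a\xi_aW_{\boldsymbol\lambda_a}$. Also $\ln\tilde Q(\phi)\ge E\ln[p(\sigma)Q_\sigma(\phi)]$.

Apply Lemma 5.1 to each $\mathbf y\in\phi$, with $c=NU(\mathbf y)$ and $x_a=W_{\boldsymbol\lambda_a}(\mathbf y)$. Because $e^{qs}=\Delta$,

$$
\ln(1+qx_a/c)\le2\ln B+[\iota_{\boldsymbol\lambda_a}(\mathbf y)-qs]_+ .
$$

Together with (5.3), this gives

$$
\ln\frac{\tilde P(\phi)}{\tilde Q(\phi)}\le\sum_{\mathbf y\in\phi}\sum_a\frac{W_{\boldsymbol\lambda_a}(\mathbf y)}{\nu(\mathbf y)}\big[\iota_{\boldsymbol\lambda_a}(\mathbf y)-qs\big]_++KN\ln B .
$$

This proves (5.2). The expected multiplicity of $\mathbf y$ in $\phi$ is $\nu(\mathbf y)$, so taking expectations proves (5.1). ∎

The next lemma supplies the reference law for the mean redundancy.

**LEMMA 5.3.** *In range II, let $G$ and $\beta$ satisfy (3.6). There is a positive PMF $U$ such that, uniformly in $\boldsymbol\lambda$,*

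$$
E\big[\iota_{\boldsymbol\lambda}(\mathbf Y)-qG\big]_+\le\beta|\boldsymbol\lambda|+o(q+\tau|\boldsymbol\lambda|),\qquad \mathbf Y\sim W_{\boldsymbol\lambda}.
$$

*Proof.* We take $U$ to be a product of $q$ copies of a PMF $U_0$. It suffices to show that $\iota_{\boldsymbol\lambda}(\mathbf Y)$ has mean at most $qG+\beta|\boldsymbol\lambda|+o(q)$ and standard deviation $o(q+\tau|\boldsymbol\lambda|)$.

Suppose first that $s_0=\infty$, so that $\beta=O(\tau)\to0$. Use the digamma distribution

$$
U_0(y)=\frac{c_0}{y!}\exp\Big(y\frac{\Gamma'(y)}{\Gamma(y)}-y-\beta y\Big)\quad(y\ge1),\qquad U_0(0)=c_0 .
$$

By [3, Section 4], for all $\lambda$,

$$
D(W_\lambda\|U_0)\le\ln\frac1{c_0}+\beta\lambda,\qquad \frac1{c_0}\le1+\frac{(1-e^{-\beta})^{-1/2}-1}{\sqrt{2e}} .
$$

By (3.6) at $\mu=1/(2\beta)$ and (3.1), $G\ge-\frac12\ln(2e\beta)-o(1)\ge\ln(1/c_0)-o(1)$. This bounds the mean. Since $0\le y[\ln y-\Gamma'(y)/\Gamma(y)]\le1$,

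$$
\ln\frac{W_\lambda(y)}{U_0(y)}=\ln\frac1{c_0}+\beta y-d_\lambda(y)+O(1).
$$

By (3.5), the total variance is at most $K(q+\beta^2|\boldsymbol\lambda|)$, which is small enough.

Now suppose that $s_0<\infty$, so that $\tau$ is bounded away from zero. On a finite input set, the maximum of $I(\lambda;Y)-\beta E\lambda$ is at most $G$. By the Kuhn–Tucker conditions, the optimal output law $U'$ satisfies $D(W_\lambda\|U')\le G+\beta\lambda$ on that set. Let the sets increase to the nonnegative rationals, and take a pointwise subsequential limit of these laws. Fatou's lemma and the continuity of $H(W_\lambda)$ show that the limit satisfies the same inequality for every $\lambda$. So does its normalization $U''$.

Put

$$
U_0(y)=\Big(1-\frac1q\Big)U''(y)+\frac1{q(y+1)(y+2)} .
$$

The variable $\ln[W_\lambda(Y)/U_0(Y)]$ has mean at most $G+\beta\lambda+2/q$. It is at most $\ln q+2\ln(Y+2)$, and it is below $-x$ with probability at most $e^{-x}$. The total variance is thus at most $K(q\ln^2q+|\boldsymbol\lambda|)$, which is again small enough. ∎

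### 5.2. Rare Letters.

Lemma 5.2 loses about $\ln q$ for each letter of the alphabet, which is too much when the alphabet is unrestricted. Call a letter *$\delta$-rare* if $|\boldsymbol\lambda_a|\le\delta q/\tau$. We show that any number of such letters can be coded cheaply. Let $B_z$ be the binomial PMF with $z$ trials and success probability $1/2$.

**LEMMA 5.4.** *For each $0<\gamma\le1$ there are nonnegative weights $w_\lambda(z)$, for $\lambda\ge0$ and $z\in\mathbb Z_+$, and a function $f_0$ with $f_0(0)=0$ and $f_0(z)\ge\gamma z$, such that:*

*(a) $W_\lambda\le\sum_zw_\lambda(z)B_z$ and $w_\lambda(0)\ge e^{-2\lambda}$;*

*(b) $\sum_zw_\lambda(z)e^{tz}\le\exp(2e^t\lambda)$ for $t\ge0$, and $\sum_zw_\lambda(z)e^{f_0(z)}\le e^{K\gamma\lambda}$;*

*(c) $\vartheta(t):=\sum_ze^{-(f_0(z)+tz)/2}\le1+K(\gamma t)^{-1/4}$ for $t\ge\gamma$.*

*Proof.* Let $h(x)$ be the largest power of two not exceeding $\max\{1,\min(x^{1/2},\gamma^{1/4}x^{3/4})\}$. Fix $\lambda$, and put $h=h(\lambda)$ and $\eta=\frac12\min(1,\gamma\lambda)$. For any Poisson variable $Y$ with mean at least $\lambda$, and any residue $j$,

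$$
|h\Pr(Y\equiv j\bmod h)-1|\le\eta . \tag{5.4}
$$

This is trivial if $h=1$. Otherwise $x=\lambda/h^2$ satisfies $x\ge1$ and $x^{-2}\le\gamma\lambda$. Fourier inversion modulo $h$ then bounds the left side by $2\sum_{k\ge1}e^{-8xk^2}\le\frac12x^{-2}$.

Set $w_\lambda(z)=hW_{2\lambda}(z)/(1-\eta)$ if $h$ divides $z$, and $w_\lambda(z)=0$ otherwise. Since $W_{2\lambda}(z)B_z(y)=W_\lambda(y)W_\lambda(z-y)$, (5.4) gives (a). Applying (5.4) with mean $2\lambda e^t$ gives

$$
\sum_zw_\lambda(z)e^{tz}\le\frac{1+\eta}{1-\eta}\,e^{2\lambda(e^t-1)}\le e^{2\lambda(e^t-1+\gamma)}, \tag{5.5}
$$

and hence the first part of (b).

Let $\mathcal Z$ be the set of $z$ divisible by $h(z/32)$. Put $f_0(z)=\gamma z$ on $\mathcal Z$ and $f_0(z)=z$ elsewhere. If $z\notin\mathcal Z$ and $w_\lambda(z)>0$, then $z>32\lambda$, $z\ge h$, and $\gamma z^3\ge1$. For such $z$,

$$
w_\lambda(z)e^z\le2z(2e^2\lambda/z)^z\le K\lambda2^{-z}\le K\gamma\lambda z^32^{-z}.
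$$

Summing, and using (5.5) with $t=\gamma$, proves the second part of (b).

If $x$ is a power of two, then $\mathcal Z\cap[x,2x)$ has at most $x/h(x/32)\le K[x^{1/2}+(x/\gamma)^{1/4}]$ members. The nonzero points of $\mathcal Z$ therefore contribute at most $K[t^{-1/2}+(\gamma t)^{-1/4}]$ to $\vartheta(t)$. Points outside $\mathcal Z$ contribute at most $Ke^{-t/2}$. For $t\ge\gamma$ this proves (c). ∎

**LEMMA 5.5.** *Suppose that $s\ge s_1$ for a constant $s_1>0$, and let $0<\varepsilon\le1$. There is $\delta>0$ such that, for all large $q$, some code $\tilde Q$ satisfies $\tilde P(\phi)\le e^{K\varepsilon\Delta}\tilde Q(\phi)$ for all $\phi$ and all collections of $\delta$-rare letters with total intensity at most $n$.*

*Proof.* Apply Lemma 5.4 with $\gamma=\varepsilon\tau$, and let $w_{\boldsymbol\lambda}$ be the product weights on $\mathbb Z_+^q$. Assign a latent vector $\mathbf z_a$ to each letter, with joint weight $\prod_aw_{\boldsymbol\lambda_a}(\mathbf z_a)$. Let $w(\zeta)$ be the total weight of the assignments whose multiset of nonzero vectors is $\zeta$. By (a),

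$$
\tilde P(\phi)\le\sum_\zeta w(\zeta)\,\mathsf B(\phi\mid\zeta),
$$

where $\mathsf B$ is binomial thinning, a channel that does not depend on the source. So the Shtarkov sum is at most $\sum_\zeta\sup w(\zeta)$, with the supremum over the admissible collections.

For a constant $A\ge1$ to be chosen, put

$$
L=(2e^A+1)\delta q/\tau,\qquad f(\mathbf z)=\max\Big\{\sum_if_0(z_i),\ A|\mathbf z|-L\Big\}.
$$

For a $\delta$-rare letter, (a) and (b) give

$$
\sum_{\mathbf z}w_{\boldsymbol\lambda}(\mathbf z)e^{f(\mathbf z)}
\le e^{K\gamma|\boldsymbol\lambda|}+e^{-L}\big(e^{2e^A|\boldsymbol\lambda|}-e^{-2|\boldsymbol\lambda|}\big)
\le e^{K\gamma|\boldsymbol\lambda|}+(2e^A+2)|\boldsymbol\lambda|e^{-\delta q/\tau}.
$$

Since $e^{-\delta q/\tau}\le\tau/(\delta q)$, the last term is at most $\gamma|\boldsymbol\lambda|$ for large $q$. Multiplying over the letters, and using $f(\mathbf 0)=0$, we obtain $w(\zeta)\le e^{K\gamma n}\prod_{\mathbf z\in\zeta}e^{-f(\mathbf z)}$. Summation over all multisets gives

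$$
\ln\sum_\zeta\sup w(\zeta)\le K\varepsilon\Delta+\sum_{j\ge1}\frac1j\sum_{\mathbf z\ne\mathbf 0}e^{-jf(\mathbf z)} . \tag{5.6}
$$

Because $f\ge0$ and $\tau\le1$, we have $f(\mathbf z)\ge\tau(A|\mathbf z|-L)$. Hence

$$
jf(\mathbf z)\ge\tfrac12\sum_if_0(z_i)+\tfrac12\tau(A|\mathbf z|-L)+(j-1)\gamma|\mathbf z| .
$$

The inner sum in (5.6) is thus at most $e^{\tau L/2}(\vartheta(t_j)^q-1)$, where $t_j=A\tau+2(j-1)\gamma\ge\sqrt{A\tau\gamma j}$. By (c),

$$
\vartheta(t_j)\le1+\alpha e^sj^{-1/8},\qquad\alpha=K\varepsilon^{-3/8}A^{-1/8}.
$$

By convexity, $\vartheta(t_j)^q-1\le j^{-1/8}(1+\alpha e^s)^q$. As $\sum_jj^{-9/8}\le9$, the double sum in (5.6) is at most

$$
9\,\Delta\,e^{\tau L/2}(e^{-s_1}+\alpha)^q .
$$

Choose $A$ so that $e^{-s_1}+\alpha\le e^{-s_1/2}$, and then $\delta$ so that $(2e^A+1)\delta=s_1/2$. The bound becomes $9\Delta e^{-s_1q/4}=o(\Delta)$. The normalized maximum likelihood code proves the lemma. ∎

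### 5.3. The Minimax Upper Bound.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.1, $R^+\sim n\Phi$ and $\hat R^+\sim n\hat\Phi$.*

*Proof.* Only the upper bounds remain. For constant finite $r$ they follow from (1.1), since passing to patterns cannot increase either redundancy. Let $r\to\infty$. In ranges I and III it suffices to bound $\hat R^+$, because $\Phi\sim\hat\Phi$ there.

*Range III.* Code the path and the profile uniformly. The path costs $O(n)$. The number of profiles is at most the number of count arrays, which is at most $[e(1+r/m)]^n$. With $x=1-e^{-s}$, it is also at most

$$
x^{-n}\prod_{\mathbf y\ne\mathbf 0}(1-x^{|\mathbf y|})^{-1}\le x^{-n}\exp\big[(1-x)^{-q-1}\big]\le(e/x)^n .
$$

This is the partition count used in [4]. So $\hat R^+\le n\ln[1/\max(\mu_r,s)]+O(n)$, as required.

*Choice of reference laws in ranges I and II.* For the pointwise bound, take $G$ and $\beta$ from (3.6) for $\hat C$, and choose $v$ with $b(v)=\beta$. Evaluating (3.6) at $\mu=v(v-1)$ shows that $\ln v\le G$. The product of $q$ copies of $U_v$ therefore satisfies the hypothesis of (5.2). For the mean bound in range II, take $G$ and $\beta$ for $C$, and use the law of Lemma 5.3.

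*Bounded $\rho$.* Apply Lemma 5.2 with $N=r$. Its error term satisfies

$$
\mathcal E_r=O\big(r\ln q+r[\ln(1/\rho)]_+\big)=o(n\Phi).
$$

By (5.2), (3.6), (3.7), and Lemma 3.2(a), $\hat R^+\le(1+o(1))\,n\hat\Phi$. In range II, (5.1) and Lemma 5.3 give

$$
D(\tilde P_\psi\|\tilde Q)\le rq(G-s)+\beta n+o(rq+\tau n)\le n\Phi+o(\Delta).
$$

Lemma 3.2(b) and the redundancy-capacity theorem give the bound on $R^+$.

*Range II with $\rho_0=\infty$.* Now $G=s$ and $s_0>0$. Fix $\varepsilon$ and take $\delta$ from Lemma 5.5. At most $N=\lceil\Delta/(\delta q)\rceil$ letters are not $\delta$-rare. Pad them to exactly $N$ with letters of zero intensity. For fixed $\delta$ we have $Nq=O(\Delta)$ and $\mathcal E_N=o(\Delta)$.

Under $\tilde P_\psi$, the profile is the union of two independent profiles, one from these $N$ letters and one from the rare letters. Let $\tilde Q$ be the law of the union of independent draws from the codes of Lemmas 5.2 and 5.5. This code does not depend on which letters are rare. For the pointwise choice of $U$, summing over the decompositions of $\phi$ gives

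$$
\tilde P_\psi(\phi)\le\exp\big[n\hat\Phi+K\varepsilon\Delta+o(\Delta)\big]\,\tilde Q(\phi)\qquad(|\phi|=n).
$$

For the mean choice, the data processing inequality gives $D(\tilde P_\psi\|\tilde Q)\le n\Phi+K\varepsilon\Delta+o(\Delta)$. Apply Lemma 3.2 and let $\varepsilon\to0$. ∎

Theorem 5.1 is (1.2), and (1.3) follows from (3.4). When $q=o(\ln n)$, we have $s\to\infty$. Substituting $\mu=1/(\varrho\tau)$ in (1.2) then gives the first two rows of the table in Section 1.

The encoder need not know $n$, $q$, or $r$. Extend each code to a law on infinite patterns, and mix these laws over both criteria and over all $n$, $q\le n$, and $r\in\{2,\dots,n,\infty\}$. By Lemma 3.1, the code for $r=\infty$ serves every $r>n$. The mixture can be weighted so that it costs $O(\ln n)=o(n\Phi)$. Thus one strongly sequential probability assignment attains both bounds.

### 5.4. Achievability for Most Sources.

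**THEOREM 5.2.** *Under the assumptions of Theorem 4.2, the Bayes mixture $Q$ of the pattern laws under $w_0$ satisfies, for every $\varepsilon>0$,*

$$
w_0\{\psi:\ |R(Q,\psi)-T|\le\varepsilon n\Phi\}\to1 .
$$

*Proof.* The variable $R(Q,\psi)$ is nonnegative, has mean $I(\psi;\Omega)$, and obeys Theorem 4.2. Since $T=O(n\Phi)$, it suffices to show that $I(\psi;\Omega)\le T+o(n\Phi)$. If $\rho_0=0$, this follows from Theorem 5.1. In the other cases $s\to\infty$, and we are in range II.

Let $0<\rho_0<\infty$, so that $\mu=m/r\to\infty$. Given the path, apply Lemma 5.2 with $N=r$, taking for $U$ the product of geometric laws with means $\mu u_i$. Then

$$
\iota_{\boldsymbol\lambda_a}(\mathbf Y_a)\le\sum_i\Big[\ln W_{\lambda_{ai}}(Y_{ai})+\ln(1+\mu u_i)+\frac{Y_{ai}}{\mu u_i}\Big].
$$

We make three replacements, each with total error $o(q)$ in $L^1$.

* By (3.5), the first term may be replaced by $-H(W_{\lambda_{ai}})$. This is at most $-\frac12\ln(2\pi e\lambda_{ai})$ plus a bounded function of $\lambda_{ai}$ that vanishes at infinity, and $\lambda_{ai}\to\infty$ in probability.
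* The second term may be replaced by $\ln(\mu u_i)$, with mean error at most $E(\mu u_i)^{-1/2}\le2\mu^{-1/2}$.
* The third may be replaced by $\kappa_{ai}$, with mean error at most $E\sqrt{\kappa_{ai}/(\mu u_i)}\le2\mu^{-1/2}$.

By Lemma 4.2, the resulting sum equals $\frac q2\ln\frac{e\mu}{2\pi}+o(q)$ in $L^1$. Since $\ln\mu=2s+\ln(1/\rho)+o(1)$,

$$
E\big[\iota_{\boldsymbol\lambda_a}(\mathbf Y_a)-qs\big]_+\le\frac q2\Big[\ln\frac e{2\pi\rho}\Big]_++o(q).
$$

The expectation includes the prior and is the same for every $a$. Now (5.1) and Lemma 3.2(b) give $I(\psi;\Omega)\le T+o(\Delta)$.

Finally, let $\rho_0=\infty$, so that $T=0$ eventually. Use the pointwise code from the last case of Theorem 5.1. By (5.2) and Lemma 5.5,

$$
D(\tilde P_\psi\|\tilde Q)\le b(e^s)\sum_{a\text{ not rare}}|\boldsymbol\lambda_a|+K\varepsilon\Delta+o(\Delta).
$$

Here $b(e^s)=O(\tau)$. Lemma 4.2 gives $E|\boldsymbol\lambda_a|^2\le K(n/r)^2$, so

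$$
E\sum_{a\text{ not rare}}|\boldsymbol\lambda_a|\le\frac\tau{\delta q}\sum_aE|\boldsymbol\lambda_a|^2\le\frac{Kn}{\delta\rho}=o(n).
$$

Since $\varepsilon$ is arbitrary, Lemma 3.2(b) gives $I(\psi;\Omega)=o(\Delta)$. ∎

Theorems 4.2 and 5.2 give the last row of the table in Section 1.

## 6. Summary and Conclusions.

We determined the minimax mean and pointwise pattern redundancies of memoryless PSS's to first order, for every alphabet size, whenever both the number and the mean length of the segments grow. The lower bound obtained by subtracting the cost of the letter names, optimized over the number of letters used, is tight. Its value is governed by the Poisson channel.

The bound of Shamir and Costello extends in all three senses to alphabets of size $o(n^{q/(q+2)}/q)$, with $\ln m$ replaced by $\ln(1/\rho)$. For $q=o(\ln n)$ it extends no further. At that scale the worst sequence, the worst source, and almost all sources have different leading constants. This also establishes, for many segments, the gap between the worst source and most sources that was suggested in [14]. Our methods do not give the leading constants for a bounded number of segments, because they lose at least a constant for each frequent letter.
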